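# A Short Proof of the Tight Distortion Bounds for Randomized Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized positional scoring rule elects each alternative with probability proportional to its score. The main theorem of Ebadian, Filos-Ratsikas, Latifian, and Shah (NeurIPS 2023) determines, up to constant factors, the distortion and the minimum welfare of the randomized plurality, Borda, harmonic, veto, and $k$-approval rules. Its proof proceeds rule by rule, and relies on rounding scores, bucketing utilities, and solving a quadratic program.

We give a short, self-contained proof of the whole theorem. All of its guarantees follow from two inequalities, which need only Cauchy–Schwarz and counting. The argument yields one tight formula for each of the two measures, valid for a class of scoring vectors that contains all five examples.

## 1 Introduction

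A lottery is easy to justify to voters when it is easy to describe. Randomized positional scoring rules [1] have this property: voters award points according to their rankings, and each point acts as a lottery ticket. The efficiency of such a rule can be measured by its *distortion* [2], the largest factor by which its expected social welfare can fall short of the optimum.

Ebadian et al. [3] determined the distortion of the standard rules of this kind, along with their *minimum welfare*. Their main result [3, Theorem 2] is reproduced in Table 1, where $n$ is the number of agents, $m$ is the number of alternatives, and $H_m$ is the $m$-th harmonic number.

**Table 1:** The bounds of Ebadian et al. [3].

| Rule | dist | min-sw |
|---|---|---|
| Plurality | $\Theta(m\sqrt m)$ | $\Theta(n/m^2)$ |
| Borda | $\Theta(m^{5/4})$ | $\Theta(n/(m\sqrt m))$ |
| Harmonic | $\Theta(\sqrt m\,H_m)$ | $\Theta(n/(mH_m))$ |
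| Veto | $\Theta(m)$ | $\Theta(n/m)$ |
| $k$-approval, $1\le k\le m^{1/3}$ | $\Theta((m/k)^{3/2})$ | $\Theta(nk/m^2)$ |
| $k$-approval, $m^{1/3}\le k\le \sqrt m$ | $\Theta(m)$ | $\Theta(nk/m^2)$ |
| $k$-approval, $\sqrt m\le k\le m$ | $\Theta(k\sqrt{m-k+1})$ | $\Theta(n/(k(m-k+1)))$ |

The entries look unrelated, and they were obtained by separate arguments. This leads to our question:

> *Is there one elementary argument behind the entire table?*

### 1.1 Our Results

**One formula for all five rules.** We prove every entry of Table 1 in both directions. Each is a special case of Theorem 1, which covers all scoring vectors whose nonzero entries satisfy $s_r\ge s_1/r$. No result from the voting literature is assumed.

**What becomes simpler.** The upper bounds in [3] for plurality and harmonic scores are already short. The difficulty lies in Borda and $k$-approval, whose analysis there uses:

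- rounding of scores [3, Lemma 1];
- a reduction to dichotomous utilities [3, Lemma 6];
- rearrangements of the preference profile [3, Lemmas 3 and 11];
- a quadratic program solved through the Karush–Kuhn–Tucker conditions [3, Lemma 2];
- a dyadic partition of the agents by utility [3, Lemma 12].

We need none of these steps. Instead, we average the *geometric mean* of score and utility over the agents. This gives a vector whose squared length bounds the rule's normalized welfare from below. Two short lemmas then give all the guarantees at once.

### 1.2 Additional Related Work

**Ideas that we reuse.** Bounding distortion through minimum welfare is the strategy of Ebadian et al. [3], and our parameter $t$ is the $t^*$ of their Theorem 9. Their sum-of-squares estimates for plurality and approval scores [3, Theorem 8 and Lemma 9] are the closest precursors of our Lemma 1. Our hard instances adapt those of their Theorems 9 and 11, and our Lemma 3 extracts a step common to their Theorem 9 and Lemma 16. The comparison of utilities with harmonic scores is due to Boutilier et al. [4]. The sum of the geometric means of two distributions is the classical Bhattacharyya coefficient [5].

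**Other analyses of these rules.** The best distortion achievable by a randomized positional scoring rule is $\Theta(\sqrt{m\log m})$ [4, 6]. In later work, Ebadian et al. [7] compute exact distortions for small $m$ by non-convex quadratic programming. We know of no proof of Table 1 other than the original one.

## 2 The Setting

**Instances.** There are $n$ agents and a set $A$ of $m\ge2$ alternatives. An *instance* gives each agent $i$ a ranking of $A$ and a utility function $u_i\colon A\to\mathbb R_{\ge0}$ that sums to $1$ and is non-increasing along the ranking. Write $\mathsf{rank}_i(a)$ for the position of $a$, with $1$ being the best. These assumptions imply $u_i(a)\le 1/\mathsf{rank}_i(a)$.

**Distortion and minimum welfare.** The social welfare of $a$ is $\mathsf{sw}(a)=\sum_i u_i(a)$. A voting rule $f$ maps the rankings to a lottery over $A$, whose expected social welfare we denote by $\mathsf{sw}(f)$. The distortion $\mathsf{dist}(f)$ is the supremum of $\max_a\mathsf{sw}(a)/\mathsf{sw}(f)$ over instances with $m$ alternatives and any number of agents. The minimum welfare $\textsf{min-sw}(f)$ is the least value of $\mathsf{sw}(f)$ over instances with $n$ agents and $m$ alternatives.

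**Conventions.** All hidden constants are absolute. We prove the lower bounds on minimum welfare for every $n$, and the matching upper bounds for every $n\ge m$. Some condition on $n$ is implicit in Table 1, since with one agent randomized plurality always has welfare at least $1/m$.

We write $\mathbb E_i$ for the average over agents. For a vector $y\in\mathbb R^A$ and a set $L\subseteq A$, we write $y(L)=\sum_{a\in L}y_a$.

## 3 Distortion of Randomized Positional Scoring Rules

**Scoring vectors.** Fix scores $1=s_1\ge s_2\ge\dots\ge s_m\ge0$, and let $\mathsf{score}_i(a)=s_{\mathsf{rank}_i(a)}$. From now on, $f$ is the rule that elects $a$ with probability proportional to $\sum_i\mathsf{score}_i(a)$. Scaling the scores does not change $f$, so assuming $s_1=1$ loses nothing.

Borda has $s_r=(m-r)/(m-1)$, and harmonic has $s_r=1/r$. The $k$-approval vector consists of $k$ ones followed by zeros. Plurality and veto are its cases $k=1$ and $k=m-1$.

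**Definition 1 (Regular Scores).** *Let $k$ be the number of positive scores. The scoring vector is* regular *if $s_r\ge 1/r$ for all $r\le k$.*

All five vectors are regular. For Borda, this is because $r(m-r)-(m-1)=(r-1)(m-1-r)\ge0$ for $1\le r\le m-1$. We assume regularity throughout.

**Parameters of a rule.** Let $t\in\{1,\dots,m\}$ be the largest integer such that the last $t$ scores sum to at most $1$. Define
$$S=\sum_r s_r,\qquad B=\sum_r\sqrt{s_r},\qquad \alpha=1+\frac{\sqrt m}{B},\qquad \beta=1+\frac{\sqrt{m/k}}{B}.$$
Each positive score is at least $1/k$, so $B\ge\sqrt k$.

**Parameters of an instance.** Define
$$x_a=\mathbb E_i[\mathsf{score}_i(a)],\qquad w_a=\mathbb E_i[u_i(a)],\qquad Q=\sum_{a\in A}x_aw_a .$$
Then $w(A)=1$ and $0<Q\le1$. The rule elects $a$ with probability $x_a/S$, so
$$\mathsf{sw}(f)=\frac{nQ}{S},\qquad \frac{\max_a\mathsf{sw}(a)}{\mathsf{sw}(f)}=\frac{S\,\|w\|_\infty}{Q}.\tag{1}$$

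### 3.1 Two Inequalities

The first inequality says that $Q$ is large when welfare is concentrated on a few alternatives. The second says that $Q$ is large when welfare is spread out.

**Lemma 1 (Concentrated Welfare).** *In every instance, $\|w\|_2\le\alpha\sqrt Q$ and $\|w\|_\infty\le\beta\sqrt Q$.*

*Proof.* Let $z_a=\mathbb E_i\big[\sqrt{\mathsf{score}_i(a)\,u_i(a)}\big]$. By Cauchy–Schwarz, $z_a^2\le x_aw_a$. Hence
$$\|z\|_\infty\le\|z\|_2\le\sqrt Q,\qquad \|z\|_1\le\sqrt{mQ}.$$

Let $v_i$ be $u_i$ with the utilities of the top $k$ alternatives replaced by $0$. If $a$ has rank $r\le k$ for agent $i$, then $u_i(a)\le1/r\le\mathsf{score}_i(a)$, and so $u_i(a)\le\sqrt{\mathsf{score}_i(a)\,u_i(a)}$. Thus, coordinatewise,
$$0\le w\le z+\mathbb E_i[v_i].\tag{2}$$

Let $\theta_i=\|v_i\|_\infty$. Agent $i$ has utility at least $\theta_i$ for each of her top $k$ alternatives. Therefore $\theta_i\le1/k$, and
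$$B\cdot\mathbb E_i\big[\sqrt{\theta_i}\big]\le\|z\|_1\le\sqrt{mQ}.\tag{3}$$
Since $\|v_i\|_1\le1$ and $\theta_i\le 1/k$, we have $\|v_i\|_2\le\sqrt{\theta_i}$ and $\|v_i\|_\infty\le\sqrt{\theta_i/k}$. Taking norms in (2), and using the triangle inequality and (3), we get
$$\|w\|_2\le\sqrt Q+\frac{\sqrt{mQ}}{B},\qquad \|w\|_\infty\le\sqrt Q+\frac{\sqrt{mQ}}{B\sqrt k}.\qquad\square$$

**Lemma 2 (Dispersed Welfare).** *In every instance, $1\le\sqrt t\,\|w\|_2+2tQ$.*

*Proof.* Let $L=\{a: x_a\le 1/(t+1)\}$. By the definition of $t$, each agent gives any $t+1$ alternatives a total score greater than $1$. Averaging over the agents shows that $|L|\le t$, so $w(L)\le\sqrt t\,\|w\|_2$ by Cauchy–Schwarz. For $a\notin L$ we have $w_a\le(t+1)x_aw_a$, so $w(A\setminus L)\le 2tQ$. Adding the two bounds proves the claim. $\square$

### 3.2 Analyzing Common Rules

**Theorem 1.** *For every regular scoring vector,*
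$$\textsf{min-sw}(f)=\Theta\!\left(\frac{n}{\alpha^2St}\right),\qquad \mathsf{dist}(f)=\Theta\big(\alpha\beta S\sqrt t\big).$$

We prove the two guarantees here and their tightness in Section 3.3.

*Proof of the guarantees.* Fix an instance and let $y=\alpha\sqrt{tQ}$. As $\alpha\ge1$, Lemmas 1 and 2 give $1\le y+2y^2$, so $y\ge1/2$. That is, $Q\ge1/(4\alpha^2t)$. By (1) and Lemma 1,
$$\mathsf{sw}(f)\ge\frac{n}{4\alpha^2St},\qquad \frac{\max_a\mathsf{sw}(a)}{\mathsf{sw}(f)}\le\frac{\beta S}{\sqrt Q}\le2\alpha\beta S\sqrt t.\qquad\square$$

The main theorem of [3] follows from Theorem 1 by substitution.

**Corollary 2.** *All the bounds in Table 1 hold.*

*Proof.* For Borda and harmonic scores, $B\ge\sqrt k\ge\sqrt{m-1}$, so $\alpha$ and $\beta$ are $\Theta(1)$.

*Borda.* Here $S=m/2$. The last $j$ scores sum to $j(j-1)/(2(m-1))$, so $t=\Theta(\sqrt m)$. The minimum welfare is $\Theta(n/m^{3/2})$ and the distortion is $\Theta(m^{5/4})$.

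*Harmonic.* Here $S=H_m$. Each of the last $\lfloor m/2\rfloor$ scores is at most $2/m$, so $t=\Theta(m)$. The minimum welfare is $\Theta(n/(mH_m))$ and the distortion is $\Theta(\sqrt m\,H_m)$.

*Approval.* Here $S=B=k$ and $t=m-k+1$, and
$$\alpha=\Theta\big(\max\{1,\sqrt m/k\}\big),\qquad \beta=\Theta\big(\max\{1,\sqrt m/k^{3/2}\}\big).$$
The two maxima switch at $k=\sqrt m$ and $k=m^{1/3}$, which explains the three regimes. Up to constant factors, we obtain the following values.

| Range | $\alpha$ | $\beta$ | $t$ | $\alpha\beta S\sqrt t$ | $\alpha^2St$ |
|---|---|---|---|---|---|
| $k\le m^{1/3}$ | $\sqrt m/k$ | $\sqrt m/k^{3/2}$ | $m$ | $(m/k)^{3/2}$ | $m^2/k$ |
| $m^{1/3}\le k\le\sqrt m$ | $\sqrt m/k$ | $1$ | $m$ | $m$ | $m^2/k$ |
| $k\ge\sqrt m$ | $1$ | $1$ | $m-k+1$ | $k\sqrt{m-k+1}$ | $k(m-k+1)$ |

Setting $k=1$ and $k=m-1$ gives plurality and veto. $\square$

**Truncated harmonic scores.** The vector $(1,1/2,\dots,1/k,0,\dots,0)$ is also regular, with $S=H_k$, $B=\Theta(\sqrt k)$, and $t=\Theta(m)$. Its distortion is therefore
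$$\Theta\!\left(\frac{mH_k}{\sqrt k}\Big(1+\frac{\sqrt m}{k}\Big)\right).$$
This determines the polylogarithmic factors left unspecified in [3, Appendix A.4].

### 3.3 Lower Bounds

We first show that any instance with low welfare can be turned into one with high distortion.

**Lemma 3 (Promoting an Alternative).** *The value $Q$ of any instance satisfies $\mathsf{dist}(f)\ge S/(3\sqrt Q)$.*

*Proof.* Since $Q$ is a weighted average of the $x_a$, some alternative $a^*$ has $x_{a^*}\le Q$. Fix a rational $\varepsilon\in(0,1]$. Take several copies of the electorate. In an $\varepsilon$ fraction of the copies, let every agent move $a^*$ to the top, keep the order of the other alternatives, and put all her utility on $a^*$.

Mark the quantities of the new instance with primes. For $a\ne a^*$, we have $x'_a\le x_a$ and $w'_a\le w_a$, so $Q'\le x'_{a^*}w'_{a^*}+Q$. Also, $x'_{a^*}\le Q+\varepsilon$ and $w'_{a^*}\ge\varepsilon$. By (1),
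$$\frac{S}{\mathsf{dist}(f)}\le\frac{Q'}{w'_{a^*}}\le Q+\varepsilon+\frac Q\varepsilon .$$
Let $\varepsilon\to\sqrt Q$ and use $Q\le\sqrt Q$. $\square$

Next, we give two instances with low welfare. We say that a group of agents chooses *evenly* from a set $C\subseteq A$ if each agent picks one member of $C$, and no member is picked by more than a $2/|C|$ fraction of the group. Any group of $g\ge m$ agents can do so, because $\lceil g/|C|\rceil\le2g/|C|$.

**Lemma 4.** *For every $n\ge m$, some instance with $n$ agents has $Q\le4/t$.*

*Proof.* Fix a set $L$ of $t$ alternatives, and let the agents choose evenly from $L$. Each agent ranks her choice first, gives it utility $1$, and puts the rest of $L$ in her last $t-1$ positions. Then $x(L)\le2$ by the definition of $t$. The vector $w$ vanishes outside $L$ and is at most $2/t$ on $L$, so $Q\le4/t$. $\square$

**Lemma 5.** *Suppose that $B^2\le m/8$. For every $n\ge m$, some instance with $n$ agents has $Q\le48B^2/m^2$. Moreover,*
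$$\mathsf{dist}(f)\ge\frac{(\alpha-1)(\beta-1)\,S\sqrt m}{192}.$$

*Proof.* For $r\le k$, let $h_r=\lceil m\sqrt{s_r}/(8B)\rceil$. Since $k\le B^2\le m/8$, we have
$$\sum_{r\le k}h_r\le\frac m8+k\le\frac m4,\qquad \sum_{r\le k}\frac{s_r}{h_r}\le\frac{8B^2}{m}.$$
Partition $A$ into sets $C_1,\dots,C_k,F_1,\dots,F_k,D$ with $|C_r|=|F_r|=h_r$. Then $|D|\ge m/2$. Fix $a^*\in D$.

Let $0\le\varepsilon\le\sqrt{k/m}$. The agents form two groups, each of which is empty or has at least $m$ members.

- A $1-\varepsilon$ fraction choose their $r$-th alternative evenly from $C_r$, for each $r\le k$, and rank all of $D$ next. They split their utility equally among these $k+|D|\ge m/2$ alternatives.
- An $\varepsilon$ fraction choose their $r$-th alternative evenly from $F_r$, for each $r\le k$, and rank $a^*$ next. They split their utility equally among these $k+1$ alternatives.

The remaining positions are filled arbitrarily. We have $x(D)=0$, $x(C_r)\le s_r$, and $x(F_r)=\varepsilon s_r$. Also, $w_a\le4/(mh_r)$ on $C_r$ and $w_a\le2\varepsilon/(kh_r)$ on $F_r$. Hence
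$$Q\le\Big(\frac4m+\frac{2\varepsilon^2}{k}\Big)\sum_{r\le k}\frac{s_r}{h_r}\le\frac{48B^2}{m^2}.$$

Taking $\varepsilon=0$ proves the first claim. For the second, take a rational $\varepsilon$ between $\frac12\sqrt{k/m}$ and $\sqrt{k/m}$, and choose $n$ so that both group sizes are integers and at least $m$. Then $w_{a^*}\ge\varepsilon/(k+1)\ge1/(4\sqrt{km})$, and (1) gives
$$\mathsf{dist}(f)\ge\frac{S\,m^{3/2}}{192\,B^2\sqrt k}=\frac{(\alpha-1)(\beta-1)\,S\sqrt m}{192}.\qquad\square$$

*Proof of tightness in Theorem 1.* For every $n\ge m$, some instance has $Q=O(1/(\alpha^2t))$:

- If $B^2>m/8$, then $\alpha<4$, and Lemma 4 provides the instance.
- If $B^2\le m/8$, then $\alpha^2\le4m/B^2$. As $t\le m$, Lemma 5 provides the instance.

By (1), $\textsf{min-sw}(f)=O(n/(\alpha^2St))$.

Applying Lemma 3 to the same instance gives $\mathsf{dist}(f)=\Omega(\alpha S\sqrt t)$, which is the desired bound when $\beta\le4$. When $\beta>4$, we have $B^2<m/9$ and $\alpha\ge\beta>4$, so the second claim of Lemma 5 gives $\mathsf{dist}(f)=\Omega(\alpha\beta S\sqrt t)$. $\square$

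## 4 Limitations and Future Work

**Other rules.** Ebadian et al. [3] ask for the distortion of every randomized positional scoring rule. Theorem 1 answers this for regular vectors only. For other vectors, an agent's utility for an alternative can greatly exceed the positive score she gives it, and inequality (2) can fail. We also do not revisit the separate results of [3] on random committee member rules.

**Constants.** The constants in our guarantees are small, but we have not optimized those in the lower bounds. For a handful of alternatives, the exact computations of [7] are more informative.

## References

[1] Salvador Barberà. Nice decision schemes. In *Decision Theory and Social Ethics*, pages 101–117, 1978.

[2] Ariel D. Procaccia and Jeffrey S. Rosenschein. The distortion of cardinal preferences in voting. In *Cooperative Information Agents X*, pages 317–331, 2006.

[3] Soroush Ebadian, Aris Filos-Ratsikas, Mohamad Latifian, and Nisarg Shah. Explainable and efficient randomized voting rules. In *Advances in Neural Information Processing Systems 36*, 2023.

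[4] Craig Boutilier, Ioannis Caragiannis, Simi Haber, Tyler Lu, Ariel D. Procaccia, and Or Sheffet. Optimal social choice functions: A utilitarian view. *Artificial Intelligence*, 227:190–213, 2015.

[5] A. Bhattacharyya. On a measure of divergence between two statistical populations defined by their probability distributions. *Bulletin of the Calcutta Mathematical Society*, 35:99–109, 1943.

[6] Umang Bhaskar, Varsha Dani, and Abheek Ghosh. Truthful and near-optimal mechanisms for welfare maximization in multi-winner elections. In *Proceedings of the 32nd AAAI Conference on Artificial Intelligence*, 2018.

[7] Soroush Ebadian, Aris Filos-Ratsikas, Mohamad Latifian, and Nisarg Shah. Computational aspects of distortion. arXiv:2611.05257, 2026.
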